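\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\QQ}{{\mathbb{Q}}}
\newcommand{\BB}{{\mathbb{B}}}
\newcommand{\so}{\widetilde{O}}
\newcommand{\som}{\widetilde{\Omega}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\pack}{\operatorname{pack}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\cM}{{\mathcal{M}}}
\newcommand{\cQ}{{\mathcal{Q}}}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\cT}{{\mathcal{T}}}
\newcommand{\cW}{{\mathcal{W}}}
\newcommand{\cZ}{{\mathcal{Z}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Solving Black Box Integer Linear Systems:\\
The Trade-off Between Memory and Matrix-Vector Products}
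\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We determine, up to polylogarithmic factors, how many matrix-vector
  products are needed to solve a non-singular $n\times n$ integer
  linear system exactly in a given amount of memory.  The matrix has
  $O(\log n)$-bit entries and is accessible only through products, on
  either side, with vectors whose entries have polylogarithmic length.
  The solution goes to a write-only output.  With $S\geq n$ bits of
  memory, every randomized algorithm needs $\som(n^3/S)$ products in
  the worst case.  This holds for any order of the output digits, and
  for any encoding that gives each entry a unique representation of
  $\so(n)$ bits.  For $S\leq n^2$ the bound is attained by $p$-adic
  lifting with block projections, with numerators written in radix
  $p$.  The hard matrices are dense, so the bound does not restrict
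  algorithms that exploit a promise of sparsity.
\end{abstract}

\section{Introduction}

Large linear systems are often solved by algorithms that use the
matrix only as a black box, that is, through its products with
vectors.  Over a finite field, Wiedemann's algorithm \cite{Wie86}
solves a system of dimension $n$ with $\so(n)$ products and room for a
few vectors.  We consider the same problem over the integers: given a
black box for a non-singular $A\in\ZZ^{n\times n}$, and given
$b\in\ZZ^{n\times 1}$, compute $A^{-1}b\in\QQ^{n\times 1}$ exactly.
The entries of $A$ and $b$ have $O(\log n)$ bits, so each entry of the
solution has $\so(n)$ bits.  Throughout, $\so$ and $\som$ hide
factors polylogarithmic in $n$.

The standard method is the $p$-adic lifting of Dixon \cite{Dix82}.  It
produces the solution one digit vector at a time, by solving $\so(n)$
systems modulo a prime $p$.  Its variants differ in what they store to
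help with these systems.  Dixon stores $A^{-1}\bmod p$.  Kaltofen \&
Saunders \cite{KS91} use Wiedemann's algorithm at each step.  Eberly,
Giesbrecht, Giorgi, Storjohann \& Villard \cite{EGGSV06} store a
block-Hankel matrix, obtained from block projections whose existence
they proved in \cite{EGGSV07}.  This gives them $\so(n^{2.5})$ bit
operations when a product costs $\so(n)$.  If the digits already
produced are not counted as memory, the three costs are as follows.
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
 & memory $S$ & products $T$\\
\hline
Kaltofen \& Saunders & $\so(n)$ & $\so(n^2)$\\
Eberly et al. & $\so(n^{1.5})$ & $\so(n^{1.5})$\\
Dixon & $\so(n^2)$ & $\so(n)$\\
\hline
\end{tabular}
\end{center}
Each line has $TS=\so(n^3)$, against $\so(n^2)$ over a finite field.
Since $n$ products reveal all of $A$, it is natural to hope that the
extra factor of $n$ is a defect of lifting.  Liu, Nguyen \& Yang
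\cite{LNY25} ask how fast rational systems can be solved in linear
working space, and obtain entrywise approximations with $\so(n^2)$
products.  For approximate solutions of polynomially conditioned
sparse systems, Kelner \cite{Kel26} has recently matched the running
time of Wiedemann's algorithm.

The main result of this paper is that, for exact solutions, the extra
factor cannot be removed.  Consider a randomized algorithm with
$S\geq n$ bits of memory and a write-only output.  Suppose that it
makes $T$ exact products of $A$ or $A^T$ with integer vectors whose
entries have polylogarithmic length, and that it finds $A^{-1}e_1$
with probability $1/2$ for every non-singular $A$ with entries bounded
by $n^5$.  We prove in Theorem~\ref{thm:main} that
\[
  TS=\som(n^3).
\]
Computation between products is free, and the output bits may be
written in any order.  The algorithm may choose a radix, a set of
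moduli or a common denominator at run time.  We require only that,
after a choice described by $\so(n)$ bits, each entry has a unique
representation of $\so(n)$ bits.  Conversely, the algorithm of
\cite{EGGSV06} with blocking factor $s$ can be arranged to use
$\so(ns)$ bits and $\so(n^2/s)$ products, for any $1\leq s\leq n$
(Theorem~\ref{thm:upper}).

All three lines of the table are thus optimal in this model.  Since a
product costs at least $n$ operations, the time is $\som(n^3)$ with
memory $\so(n)$ and $\som(n^{2.5})$ with memory $\so(n^{1.5})$.  A
black box solver running in time $\so(n^2)$ would need memory
$\som(n^2)$, about as much as a dense matrix.  We also show that no
pre-computation improves on the balance between storage and products
in a single lifting step of \cite{EGGSV06}
(Corollary~\ref{cor:step}).  The hard matrices are dense.  Our bounds
apply to algorithms that work for every black box, and say nothing
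about those that inspect the entries of a sparse matrix.

Lower bounds on the number of matrix-vector products have been proved
by Sun et al.\ \cite{SWYZ19} and, for linear systems, by Braverman et
al.\ \cite{BHSW20} and Derezi\'nski, Epperly \& Meyer \cite{DEM26}.
These do not restrict memory and so cannot exceed $n$.  The time-space
trade-offs of Abrahamson \cite{Abr91} and of Beame, Kornerup \&
Whitmeyer \cite{BKW24} count accesses to single entries.  For linear
systems they also take the form $TS=\Omega(n^3)$, but for $S\geq n$
this asks for essentially no more accesses than one dense product
makes.  The memory bounds of Raz \cite{Raz19} and Marsden et al.\
\cite{MSSV22} concern random equations and gradients of non-quadratic
functions.

We use the method of Borodin \& Cook \cite{BC82}: cut the computation
into short stages and show that each writes few correct bits.  The
difficulty is to find matrices for which this is true.  An integer
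system can be attacked numerically as well as $p$-adically, and a well
conditioned one gives up its digits cheaply to iterative refinement
\cite{Wan06}.  We construct a random matrix whose inverse contains a
prescribed block, but which reveals almost nothing about that block to
$n/(\log n)^{O(1)}$ products (Theorem~\ref{thm:hide}).  It is built
from $O(\log n)$ layers of random rows, each masked by large random
combinations of the layers above it.  A subset-sum argument shows that
each layer removes a quarter of the information that escapes the
masks.  The argument does not distinguish between numerical and
$p$-adic attacks.

\section{Black box products}
\label{sec:tools}

This section collects four lemmas about algorithms that have unlimited
memory but make few products.  We use the following notation:
\begin{list}{$\bullet$}{\itemsep=0pt\topsep=2pt}
\item $\norm{\cdot}$ is the largest absolute value of an entry, and
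  logarithms are to base~$2$;
\item $\BB(\sigma)$, for an integer $\sigma$, is the set of integer
  vectors or matrices of norm at most $\sigma$, with the shape given
  by the context, and elements of $\BB(1)$ are called \emph{ternary};
\item $Mv$ is a \emph{right product} and $u^TM$ a \emph{left product},
  and the integer vectors $v$ and $u$ are the \emph{queries}.  A query
  \emph{annihilates} $M$ if the product is zero.
\end{list}
For arrays with $N$ entries,
$|\BB(\sigma+\delta)|/|\BB(\sigma)|\leq(1+\delta/\sigma)^N$.  Hence
\begin{equation}
  \label{eq:box}
  |\BB(\sigma+\delta)|\leq 2\,|\BB(\sigma)|
  \qquad\text{whenever } \sigma\geq 2N\delta .
\end{equation}

\subsection{The weight of a set of queries}

One query with long entries can do the work of many short ones, so we
measure queries by what they can distinguish.  The \emph{weight} of an
integer matrix $V$ with $m$ rows is
\[
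  \wt(V)=\log\,\bigl|\{\,zV : z\in\{0,1\}^{1\times m}\,\}\bigr| .
\]
It depends only on the column space of $V$ over $\QQ$.  The weight of
a list of queries is that of the matrix having them as columns.

\begin{lem}
  \label{lem:weight}
  Let $V$ and $V'$ be integer matrices with $m$ rows.
  \begin{enumerate}
  \item[(a)] We have $\operatorname{rank}V\leq\wt(V)$ and
    $\wt([V\,|\,V'])\leq\wt(V)+\wt(V')$.  Deleting rows does not
    increase the weight.  A single column $v$ has weight at most
    $\log(m\norm{v}+1)$.
  \item[(b)] For $\sigma\geq1$ and $z\in\BB(\sigma)$, the vector $zV$
    takes at most $2^{\wt(V)\log 4\sigma}$ values.  Hence
    $\wt(YV)\leq\wt(V)\log(4m'\norm{Y})$ for non-zero
    $Y\in\ZZ^{m'\times m}$.
  \item[(c)] There are a set $J$ of at most $\wt(V)$ indices and a
    matrix $\Pi\in\ZZ^{m\times m}$ such that $V^T\Pi=0$, both $\Pi$
    and $I-\Pi$ are ternary, and the rows of $I-\Pi$ outside $J$ are
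    zero.
  \end{enumerate}
\end{lem}

\begin{proof}
  Part (a) follows from the definition.  For (b), translate $z$ to
  make it non-negative and expand it into at most $\log4\sigma$ binary
  digit vectors.  For (c), let $J$ be a maximal set of rows of $V$
  whose $2^{|J|}$ subset sums are distinct.  Then $|J|\leq\wt(V)$.  By
  maximality each row satisfies
  $V_i=\sum_{j\in J}\varepsilon_{ji}V_j$ with
  $\varepsilon_{ji}\in\{0,\pm1\}$, where for $i\in J$ we take the
  relation $V_i=V_i$.  Put $\varepsilon_{ji}=0$ for $j\notin J$, and
  $\Pi=I-(\varepsilon_{ji})$.
\end{proof}

An \emph{$h$-algorithm} is a randomized procedure that makes adaptive
left and right products with an integer matrix and then returns an
output.  Whatever answers it receives, its left queries have weight at
most $h$, and so do its right queries.  Its time and memory are
unrestricted.  A \emph{left} $h$-algorithm makes no right products.

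A query that depends linearly on earlier ones on the same side can be
omitted.  By Lemma~\ref{lem:weight}(a), and after padding with zero
queries, we may therefore assume that an $h$-algorithm makes exactly
$\lfloor2h\rfloor$ products.  The sequence of queries and answers is
its \emph{transcript}.

\subsection{Projecting onto the kernel of the queries}

We will need the matrix $\Pi$ of Lemma~\ref{lem:weight}(c) after every
query.  Computing it afresh each time would create too many different
rows of $I-\Pi$.  We avoid this with a binary counter, as in the
logarithmic method of \cite{BS80}.  Let $n\geq2$ be a bound on the
dimensions of the matrices under discussion, and put
$\Lambda=n^{\lceil\log n\rceil}$.

\begin{lem}
  \label{lem:proj}
  Let $u_1,\ldots,u_q\in\ZZ^{m\times1}$ have weight at most $h$, where
  $m,q\leq n$.  There are matrices $\Omega_t\in\ZZ^{m\times m}$ and
  sets $\cT_1\subseteq\cdots\subseteq\cT_q$ of ternary row vectors,
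  with $\Omega_t$ and $\cT_t$ depending only on $u_1,\ldots,u_t$, such
  that
  \begin{enumerate}
  \item[(a)] $u_i^T\Omega_t=0$ for $i\leq t$, and
    $\norm{\Omega_t}\leq\Lambda$;
  \item[(b)] the rows of $I-\Omega_t$ lie in the span of $\cT_t$;
  \item[(c)] $|\cT_q|=O(h\log^3n)$, and $\cT_q$ is empty if all the
    $u_i$ are zero.
  \end{enumerate}
\end{lem}

\begin{proof}
  Let $U_t=[u_1|\cdots|u_t]$ and $\Omega_0=I$.  For $t\geq1$, let $t'$
  be $t$ minus the largest power of two dividing $t$.  Apply
  Lemma~\ref{lem:weight}(c) to $\Omega_{t'}^TU_t$ to obtain $J_t$ and
  $\Pi_t$, and put $\Omega_t=\Omega_{t'}\Pi_t$.  Then
  $U_t^T\Omega_t=0$, and $\Omega_t$ is a product of at most $1+\log n$
  ternary matrices.  This gives (a).  Let $\cT_t$ consist of the
  non-zero rows of $I-\Pi_1,\ldots,I-\Pi_t$.  Part (b) follows from
  $I-\Omega_t=(I-\Omega_{t'})+\Omega_{t'}(I-\Pi_t)$.

  For (c), let $2^{\varphi_t}$ be the number of values of $z^TU_t$ for
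  $z\in\BB(tn\Lambda)$.  The sequence $\varphi_t$ is non-decreasing,
  with $\varphi_0=0$.  Choose one $z\in\BB(t'n\Lambda)$ for each value
  of $z^TU_{t'}$, and one $y\in\Omega_{t'}\{0,1\}^m$ for each value of
  $y^TU_t$.  Since $y^TU_{t'}=0$, the vectors $(z+y)^TU_t$ are all
  distinct.  Also $z+y\in\BB(tn\Lambda)$.  Hence
  \[
    |J_t|\leq\wt(\Omega_{t'}^TU_t)\leq\varphi_t-\varphi_{t'} .
  \]
  Intervals $(t',t]$ of the same length are disjoint, and there are at
  most $1+\log n$ lengths.  So $|\cT_q|\leq(1+\log n)\varphi_q$, and
  $\varphi_q\leq\wt(U_q)\log(4n^2\Lambda)$ by
  Lemma~\ref{lem:weight}(b).
\end{proof}

\subsection{Changing the matrix during a run}

Let a deterministic algorithm make $q$ products with $C+\Phi(X)$.
Here $\Phi$ is a linear map from $\ZZ^N$ to integer matrices, and $X$
is uniform on $\BB(\xi)$.  We want to simulate the algorithm knowing
only substitutes for $C$, which improve as the run proceeds.  The
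argument is a form of the randomness alignment used in differential
privacy (see, e.g., \cite{ZK17}).

Suppose that each partial transcript, up to and including the $t$-th
query, is assigned an integer matrix $C_t$.  Put $C_{q+1}=C$.  A
\emph{correction at time $t$} is a $D\in\BB(\delta)$ such that the
first $t$ queries annihilate $C_{t+1}-C_t+\Phi(D)$.  Let $D_t$ be the
lexicographically first one.  A transcript is \emph{aligned} if
$D_1,\ldots,D_q$ all exist.

The \emph{simulation} draws $X_1$ uniformly from $\BB(\xi+q\delta)$
and answers query $t$ using $C_t+\Phi(X_t)$.  On receiving query $t+1$
it sets $X_{t+1}=X_t+D_t$, or gives up if $D_t$ does not exist.  It
uses $C$ only through $C_1,\ldots,C_q$.

\begin{lem}
  \label{lem:align}
  If $\xi\geq2Nq\delta$, every aligned transcript is at most twice as
  likely in the true run as in the simulation.
\end{lem}

\begin{proof}
  An aligned transcript $\tau$ determines all the $C_t$ and $D_t$.  Let
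  $X\in\BB(\xi)$ produce $\tau$, and put $X_t=X-D_t-\cdots-D_q$.  Then
  \[
    \bigl(C+\Phi(X)\bigr)-\bigl(C_t+\Phi(X_t)\bigr)
    =\sum_{i=t}^{q}\bigl(C_{i+1}-C_i+\Phi(D_i)\bigr)
  \]
  is annihilated by query $t$.  By induction on $t$, the simulation
  started at $X_1$ produces $\tau$.  The map $X\mapsto X_1$ is an
  injection into $\BB(\xi+q\delta)$, and \eqref{eq:box} applies.
\end{proof}

\subsection{Left products alone}

Left products of small weight leave most rows of a random matrix
undetermined.

\begin{lem}
  \label{lem:spread}
  Let $R\in\ZZ^{m\times n}$ be uniform on $\BB(2n^3\nu)$, where
  $h\leq m\leq n$.  Suppose a left $h$-algorithm run on $R$ either
  gives up or returns sets $\cQ,\cZ_1,\ldots,\cZ_m$ of row vectors
  such that $\cQ\subseteq\BB(\nu)$, $|\cQ|\geq K\geq1$, and no
  translate of any $\cZ_i$ contains two elements of $\cQ$.  Then the
  probability that it returns sets with $R_i\in\cZ_i$ for every row
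  $R_i$ is at most $2K^{-(m-h)}$.
\end{lem}

\begin{proof}
  Fix the coins and put $\sigma=2n^3\nu$.  Consider a transcript
  $\tau$ that returns sets, and apply Lemma~\ref{lem:weight}(c) to its
  queries to obtain $J$ and $\Pi$.  Let $G_\tau$ be the set of
  $R\in\BB(\sigma)$ that produce $\tau$ and have $R_i\in\cZ_i$ for all
  $i$.  Let $H_\tau$ be the set of all matrices in $\BB(\sigma+n\nu)$
  that produce $\tau$.

  Choose the rows of $Z\in\ZZ^{m\times n}$ independently and uniformly
  from $\cQ$.  The map $R\mapsto R-\Pi Z$ sends $G_\tau$ injectively
  into $H_\tau$.  For $i\notin J$, row $i$ of $\Pi Z$ is $Z_i$.
  Therefore
  \[
    |G_\tau|=\sum_{R^*\in H_\tau}\Pr_Z[R^*+\Pi Z\in G_\tau]
    \leq|H_\tau|\,K^{-(m-h)} .
  \]
  The sets $H_\tau$ are disjoint.  Sum over $\tau$ and use
  \eqref{eq:box}.
\end{proof}

\section{Hiding a block of the inverse}
\label{sec:hide}

In this section we construct the hard matrices.  The basic operation
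is to add random combinations of some rows to other rows.  This leaves
a Schur complement unchanged, but conceals the modified rows from
right products.

\subsection{Masked rows}

Let $B$ be an integer matrix with $n$ columns and at most $n$ rows,
possibly none.  For a matrix $V$ of right queries, define
\[
  \cM_V(B,\rho)=\{\,z\in\ZZ^{1\times n} :
     zV=yBV \text{ for some } y\in\BB(\rho)\,\}.
\]
These are the rows that $V$ cannot tell from a bounded combination of
the rows of $B$.  The set is symmetric and contains $0$, and the sum
of two of its elements lies in $\cM_V(B,2\rho)$.

Call a set \emph{$\cM$-separated} if no two distinct elements of it
differ by an element of $\cM$.  Let $\pack_V(B,\rho,\nu)$ be the
logarithm of the largest size of an $\cM_V(B,\rho)$-separated subset
of $\BB(\nu)$.  It measures how many bits about a row of norm $\nu$
escape the mask.

The next lemma replaces all the right products by a guess $\widetilde
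C$ for the masked matrix.

\begin{lem}
  \label{lem:mask}
  There is a constant $c_1\geq1$ with the following property.  Fix $B$
  and $\rho\geq1$.  Let $\cA$ be a deterministic $h$-algorithm for
  $d\times n$ matrices, where $d\leq n$ and $2h\leq n$, and let $X$ be
  uniform on $\BB(4n^4\Lambda\rho)$.  For every
  $\widetilde C\in\ZZ^{d\times n}$ there is a left
  $(c_1h\log^4n)$-algorithm $\cS_{\widetilde C}$ such that
  \[
    \Pr[\,\cA\text{ has transcript }\tau\text{ on }C+XB\,]
    \leq2\Pr[\,\cS_{\widetilde C}(C)=\tau\,]
  \]
  for all $C\in\ZZ^{d\times n}$ and all $\tau$ whose right queries $V$
  put every row of $C-\widetilde C$ in $\cM_V(B,\rho)$.  If $\cA$
  makes no left products, $\cS_{\widetilde C}$ makes no products.
\end{lem}

\begin{proof}
  Let $u_t$ be query $t$ if it is a left query, and zero otherwise.
  Take $\Omega_t$ and $\cT_t$ from Lemma~\ref{lem:proj}, put
  $\Omega_{q+1}=0$, and define
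  \[
    C_t=\Omega_t\widetilde C+(I-\Omega_t)C .
  \]
  For $t\leq q$ this matrix can be computed from the left products of
  $C$ with the vectors in $\cT_t$, which have weight $O(h\log^4n)$.
  Let $\cS_{\widetilde C}$ be the simulation of Lemma~\ref{lem:align}
  with $\Phi(X)=XB$ and $\delta=2n\Lambda\rho$.  We have $N\leq n^2$
  and $q\leq n$, so $4n^4\Lambda\rho\geq2Nq\delta$.

  It remains to show that $\tau$ is aligned.  Write
  $(C-\widetilde C)V=YBV$ with $Y\in\BB(\rho)$, and put
  $D=(\Omega_{t+1}-\Omega_t)Y\in\BB(\delta)$.  Then
  \[
    C_{t+1}-C_t+DB=(\Omega_t-\Omega_{t+1})(C-\widetilde C-YB).
  \]
  The first factor is annihilated by $u_1,\ldots,u_t$, and the second
  by $V$.
\end{proof}

\subsection{Adding one layer}

We now show that a new layer of random rows reduces the packing number
by a constant factor.  Otherwise the new rows would all be congruent
to ternary combinations of a few of them.  Guessing those combinations
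would then predict the rows better than Lemma~\ref{lem:spread} allows.

\begin{lem}
  \label{lem:layer}
  Fix $B$ with at most $n-d$ rows, and integers $\rho,\nu\geq1$.  Let
  $R\in\ZZ^{d\times n}$ be uniform on $\BB(2n^3\nu)$, let $X$ be
  independent and uniform on $\BB(4n^4\Lambda\rho)$, and put
  \[
    B'=\begin{bmatrix}B\\ R+XB\end{bmatrix},
    \qquad \rho'=8n^5\Lambda\rho .
  \]
  Let $V$ be the right queries of an $h$-algorithm run on $R+XB$, where
  $c_1h\log^4n\leq d/10$.  Then for $30\leq f\leq d/4$,
  \[
    \Pr\bigl[\,\pack_V(B,\rho,4n^4\nu)\leq f
      \text{ and }\pack_V(B',\rho',\nu)>3f/4\,\bigr]
    \leq2^{-df/10}.
  \]
\end{lem}

\begin{proof}
  Fix the coins.  Write $\cM=\cM_V(B,\rho)$ and
  $\cM'=\cM_V(B',\rho')$.  For a ternary row $\varepsilon$ we have
  $\varepsilon R=\varepsilon(R+XB)-(\varepsilon X)B$ and
  $\norm{\varepsilon X}\leq\rho'/2$.  Hence
  \begin{equation}
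    \label{eq:incl}
    \varepsilon R+\cM\subseteq\cM'
    \qquad\text{and}\qquad \cM_V(B,2\rho)\subseteq\cM' .
  \end{equation}

  Suppose the event occurs.  Take an $\cM'$-separated set
  $\cQ\subseteq\BB(\nu)$ with $|\cQ|>2^{3f/4}$.  Let $F$ be a maximal
  set of row indices such that $\varepsilon R\notin\cM$ for every
  non-zero ternary $\varepsilon$ supported on $F$.  Consider the
  vectors $zR+y$, where $y\in\cQ$ and $z$ is a $0$--$1$ row supported
  on $F$.  They lie in $\BB(4n^4\nu)$.  If two of them differ by an
  element of $\cM$, then \eqref{eq:incl} shows that they have the same
  $y$, and the choice of $F$ shows that they have the same $z$.  Thus
  $2^{|F|}|\cQ|\leq2^f$, and $|F|<f/4$.

  Let $R_F$ consist of the rows indexed by $F$.  By maximality, every
  row of $R$ differs from a ternary combination of the rows of $R_F$
  by an element of $\cM$.  So for some $F$ with $|F|<f/4$ and some
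  ternary $E\in\ZZ^{d\times|F|}$,
  \begin{equation}
    \label{eq:event}
    \text{all rows of }R-ER_F\text{ lie in }\cM_V(B,\rho),
    \quad\text{and}\quad \pack_V(B,2\rho,\nu)>3f/4 .
  \end{equation}

  Now fix $F$ and $E$.  Condition \eqref{eq:event} depends only on $R$
  and the transcript.  Apply Lemma~\ref{lem:mask}, for each $R$, with
  $C=R$ and $\widetilde C=ER_F$.  The probability of \eqref{eq:event}
  is at most twice its probability when the transcript is produced by
  $\cS_{ER_F}(R)$.

  In the latter experiment, condition on $R_F$.  Then $\cS_{ER_F}$ is a
  left $(d/10)$-algorithm for the other $d-|F|\geq9d/10$ rows.  From
  its output form the sets $\cZ_i=E_iR_F+\cM_V(B,\rho)$, and choose an
  $\cM_V(B,2\rho)$-separated subset of $\BB(\nu)$ with more than
  $2^{3f/4}$ elements, giving up if there is none.  No translate of
  $\cZ_i$ contains two of these elements.  By Lemma~\ref{lem:spread},
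  \eqref{eq:event} has probability at most
  $2\cdot2^{-(3f/4)(4d/5)}$ in this experiment.

  There are at most $2^d3^{df/4}\leq2^{d+2df/5}$ pairs $(F,E)$.  The
  total probability is at most $2^{2+d-df/5}\leq2^{-df/10}$.
\end{proof}

\subsection{A shield against right products}

Let $d$ be sufficiently large, and fix an integer $\gamma$ with
$1\leq\gamma\leq2^{\log^5d}$.  Put $L=\lceil3\log d\rceil$,
$n=(L+1)d$, and
\[
  \nu_l=2n\gamma\,(4n^4)^{L-l},\qquad \rho_l=(8n^5\Lambda)^l
  \qquad(0\leq l\leq L).
\]
For $C\in\ZZ^{d\times d}$ with $\norm{C}\leq\gamma$, the random matrix
$\Sh(C)\in\ZZ^{n\times n}$ has block rows
$M_1,\ldots,M_{L+1}\in\ZZ^{d\times n}$.  Writing $B_l$ for the matrix
formed by the first $l$ of them, we define
\[
  M_l=R_l+X_lB_{l-1}\quad(1\leq l\leq L),
  \qquad M_{L+1}=[\,0\,|\,C\,]+X_{L+1}B_L .
\]
For $l\leq L$, the matrix $R_l$ is uniform on $\BB(2n^3\nu_l)$ and
$X_l$ is uniform on $\BB(4n^4\Lambda\rho_{l-1})$.  The matrix
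$X_{L+1}$ is uniform on $\BB(8n^4\Lambda\rho_L)$.  All are
independent.

\begin{prop}
  \label{prop:shield}
  The matrix $\Sh(C)$ has the following properties.
  \begin{enumerate}
  \item[(a)] $\norm{\Sh(C)}\leq\gamma\,2^{O(\log^4d)}$.
  \item[(b)] If $C$ is non-singular then, with probability at least
    $1-1/d$, so is $\Sh(C)$, and the trailing $d\times d$ block of its
    inverse is $C^{-1}$.
  \item[(c)] For every $h$-algorithm $\cA$ with $h\leq d/\log^9d$ there
    is a left $O(h\log^4d)$-algorithm $\cS$ such that
    \[
      \Pr[\cA(\Sh(C))\in\cE]\leq2^{40k}\Pr[\cS(C)\in\cE]+2^{-k}
    \]
    for all $C\in\BB(\gamma)$, all sets $\cE$ of outputs and all $k$
    with $2d\leq k\leq d^2/80$.  If $\cA$ makes no left products, $\cS$
    makes no products.
  \end{enumerate}
\end{prop}

\begin{proof}
  We have $\norm{X_l}\leq2^{O(\log^3d)}$ and
  $\norm{R_l}\leq\gamma2^{O(\log^2d)}$, and (a) follows by induction on
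  $l$.  For (b), note that $\Sh(C)$ is a block unit lower triangular
  matrix times
  \[
    \begin{bmatrix}G&H\\0&C\end{bmatrix},
  \]
  where $[\,G\,|\,H\,]$ has block rows $R_1,\ldots,R_L$.  By the
  Schwartz--Zippel lemma, $G$ is singular with probability less than
  $1/d$.  The triangular factor does not affect the last block column
  of the inverse.

  For (c), let $V$ be the right queries of $\cA$, and put
  $\lambda=20k/d$, so that $40\leq\lambda\leq d/4$.  Define
  \[
    P_l=\pack_V(B_l,\rho_l,\nu_l),\qquad
    f_l=\max\{(3/4)^l\,d/4,\ \lambda\}.
  \]
  We first show that $P_L\leq\lambda$ except with probability $2^{-k}$.
  Since $B_0$ is empty, Lemma~\ref{lem:weight}(b) gives
  $P_0\leq h\log4\nu_0\leq f_0$.  Also $f_L=\lambda$.  So if
  $P_L>\lambda$, there is an $l$ with $P_{l-1}\leq f_{l-1}$ and
  $P_l>f_l\geq3f_{l-1}/4$.

  Fix $l$ and condition on all $R_j$ and $X_j$ with $j\neq l$.  This
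  fixes $B_{l-1}$.  The later block rows depend on $R_l$ and $X_l$ only
  through $M_l$, so $\Sh(C)=M^0+YM_l$ for fixed integer matrices $M^0$
  and $Y$ with $\norm{Y}\leq2^{O(\log^4d)}$.  Thus $\cA$ acts as an
  algorithm for $M_l$ with the same right queries, and with each left
  query $u$ replaced by $Y^Tu$.  By Lemma~\ref{lem:weight}(b) it is an
  $O(h\log^4d)$-algorithm.  Lemma~\ref{lem:layer} bounds the
  probability of the event at level $l$ by
  $2^{-d\lambda/10}=2^{-2k}$.  Hence
  $\Pr[P_L>\lambda]\leq L2^{-2k}\leq2^{-k}$.

  We now define $\cS$.  It samples $B_L$ and the coins of $\cA$, after
  which $\cA$ is a deterministic $h$-algorithm for $M_{L+1}$.  It
  samples the $d$ rows of $\widetilde C$ independently, each as $y-z$
  with $y$ uniform on $\BB(\nu_L+\gamma)$ and $z$ uniform on
  $\BB(\nu_L)$.  It then runs the algorithm $\cS_{\widetilde C}$ of
  Lemma~\ref{lem:mask}, with $B=B_L$ and $\rho=2\rho_L$, on
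  $[\,0\,|\,C\,]$.  It returns what $\cA$ returns on the resulting
  transcript.

  Fix $B_L$, the coins of $\cA$, and a transcript $\tau$ with
  $P_L\leq\lambda$.  A maximal $\cM_V(B_L,\rho_L)$-separated set yields
  a partition of $\BB(\nu_L)$ into at most $2^\lambda$ classes, such
  that differences within a class lie in $\cM_V(B_L,2\rho_L)$.  Let $c$
  be a row of $[\,0\,|\,C\,]$.  By \eqref{eq:box}, $y-c$ lies in
  $\BB(\nu_L)$ with probability at least $1/2$.  Given this, it is
  uniform there, and is in the same class as $z$ with probability at
  least $2^{-\lambda}$.  In that case
  $c-(y-z)\in\cM_V(B_L,2\rho_L)$.

  So $\widetilde C$ meets the condition of Lemma~\ref{lem:mask} for
  $\tau$ with probability at least $2^{-d(\lambda+1)}$.  The
  probability of $\tau$ in the true run is therefore at most
  $2^{1+d(\lambda+1)}\leq2^{40k}$ times its probability in $\cS$.  Sum
  over the $\tau$ with output in $\cE$, and average over $B_L$ and the
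  coins.
\end{proof}

\subsection{Reduction to word-sized entries}

The entries of $\Sh(C)$ have polylogarithmic length.  We can shorten
them by splitting the matrix into binary digits, but products with the
individual digit matrices could reveal too much.  We prevent this by
adding random carries.

Let $M\in\ZZ^{N\times N}$ with $\norm{M}<2^\beta$, where
$N,\beta\geq2$.  Write $M=\sum_{j<\beta}2^jM^{[j]}$, where the ternary
matrix $M^{[j]}$ holds the $j$-th binary digits of the entries, with
their signs.  Let $X_1,\ldots,X_{\beta-1}$ be independent and uniform
on $\BB(2\beta N^5)$, and let $X_0=X_\beta=0$.  Put
$A_j=M^{[j]}+2X_{j+1}-X_j$ and
\[
  \operatorname{Dig}(M)=
  \begin{bmatrix}
    A_0&A_1&\cdots&A_{\beta-1}\\
    -2I&I\\
       &\ddots&\ddots\\
       &&-2I&I
  \end{bmatrix}\in\ZZ^{\beta N\times\beta N}.
\]
Its norm is at most $6\beta N^5+1\leq(\beta N)^5$.  Since
$\sum_j2^jA_j=M$, it is non-singular when $M$ is, and the leading
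block of its inverse is then $M^{-1}$.

In the next proof we enlarge the queries until their kernel is spanned
by short vectors.  Gribelyuk et al.\ \cite{GLWYZ25} use this idea for
integer linear sketches.

\begin{lem}
  \label{lem:digits}
  For every $h$-algorithm $\cA$ with $2h\leq N$ there is a
  $\beta h$-algorithm $\cS$ such that
  $\Pr[\cA(\operatorname{Dig}(M))\in\cE]\leq2\Pr[\cS(M)\in\cE]$ for all
  $M$ as above and all $\cE$.
\end{lem}

\begin{proof}
  Fix the coins, and cut each query into $\beta$ blocks of length $N$.
  Among the first $t$ queries, let $U_t$ collect the first blocks of
  the left queries and $V_t$ all blocks of the right queries.  Their
  weights are at most $h$ and $\beta h$.  Let $K_t$ and $K'_t$ be the
  rational spans of the ternary vectors orthogonal to $U_t$ and to
  $V_t$, respectively.  These spaces decrease with $t$.  A difference
  of two $0$--$1$ vectors lies in $K_t$ exactly when it is orthogonal
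  to $U_t$.  So an integer basis of $K_t^\perp$ has the same weight as
  $U_t$, and likewise for $K'_t$ and $V_t$.

  At time $t$, the algorithm $\cS$ makes left products with a basis of
  $K_t^\perp$ and right products with a basis of $(K'_t)^\perp$.  It
  takes the first integer matrix $M_t$ of norm less than $2^\beta$ that
  agrees with the answers.  Put $M_{q+1}=M$.  Let $C_t$ be
  $\operatorname{Dig}(M_t)$ with all $X_j=0$, and let $\Phi(X)$ be the
  contribution of the $X_j$.  Then $\cS$ runs the simulation of
  Lemma~\ref{lem:align} with $\delta=N^2$.  The array $X$ has fewer
  than $\beta N^2$ entries and $q\leq N$, so that lemma applies.  We
  show that every transcript is aligned.

  The matrix $\Delta=M_{t+1}-M_t$ has its columns in $K_t$ and its rows
  in $K'_t$.  The space of such matrices has a basis of at most $N^2$
  ternary matrices.  For $0<j<\beta$, round the coordinates of
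  $2^{-j}\Delta$ in this basis.  This gives an integer matrix $E_j$ in
  the space with $\norm{E_j-2^{-j}\Delta}\leq N^2/2$.  Put
  $E_0=\Delta$, $E_\beta=0$, and
  \[
    \Delta_j=M_{t+1}^{[j]}-M_t^{[j]},\qquad
    H_j=\sum_{j\leq i<\beta}2^{i-j}\Delta_i,\qquad
    D^{(j)}=H_j-E_j .
  \]
  We have $\norm{H_j-2^{-j}\Delta}\leq2$.  So $\norm{D^{(j)}}\leq N^2$,
  and $D^{(0)}=D^{(\beta)}=0$.  Finally,
  \[
    \Delta_j+2D^{(j+1)}-D^{(j)}=E_j-2E_{j+1}
  \]
  is annihilated by $U_t$ and $V_t$.  Thus $(D^{(j)})_j$ is a
  correction at time $t$.
\end{proof}

Two shields, one of them transposed, now remove the products on both
sides.

\begin{thm}
  \label{thm:hide}
  Let $d$ be sufficiently large and $n\geq d\log^7d$.  To each
  $C\in\ZZ^{d\times d}$ with $\norm{C}\leq2$ one can associate a random
  $A_C\in\ZZ^{n\times n}$ with $\norm{A_C}\leq n^5$ such that the
  following hold.
  \begin{enumerate}
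  \item[(a)] If $C$ is non-singular then, with probability at least
    $1-2/d$, so is $A_C$, and the leading $d\times d$ block of
    $A_C^{-1}$ is $C^{-1}$.
  \item[(b)] For every $(d/\log^{18}d)$-algorithm $\cA$ there is a
    probability distribution $\mu$, independent of $C$, such that
    \[
      \Pr[\cA(A_C)\in\cE]\leq2^{3400k}\mu(\cE)+2^{-k}
    \]
    for all $C$, all $\cE$ and all $k$ with $n\leq k\leq d^2/10^4$.
  \end{enumerate}
\end{thm}

\begin{proof}
  Let $M'=\Sh(C^T)^T$ with $\gamma=2$.  Let $M''=\Sh(M')$, with
  $\gamma$ the bound on $\norm{M'}$ from
  Proposition~\ref{prop:shield}(a).  The matrix $M''$ has dimension
  $O(d\log^2d)$ and entries of $\beta=O(\log^4d)$ bits.  So
  $\operatorname{Dig}(M'')$ has dimension $O(d\log^6d)\leq n$.  Pad it
  with an identity block.  With probability at least $1-2/d$, its
  inverse contains $C^{-1}$ in a fixed position, and a fixed
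  permutation of the rows and columns gives $A_C$ and (a).

  For (b), Lemma~\ref{lem:digits} replaces $\cA$ by an
  $O(d/\log^{14}d)$-algorithm for $M''$.
  Proposition~\ref{prop:shield}(c), with $2k$ in place of $k$, replaces
  this by a left $O(d/\log^{10}d)$-algorithm for $M'$.  That is an
  algorithm for $\Sh(C^T)$ which makes no left products.  A second
  application, with $82k$ in place of $k$, replaces it by an algorithm
  which makes no products at all.  Let $\mu$ be its output
  distribution.  Then
  \[
    \Pr[\cA(A_C)\in\cE]\leq
    2\Bigl(2^{80k}\bigl(2^{3280k}\mu(\cE)+2^{-82k}\bigr)+2^{-2k}\Bigr),
  \]
  which is at most the stated bound.
\end{proof}

\section{Lower bound for non-singular solvers}
\label{sec:lower}

A \emph{program} with memory $S$ and $T\geq1$ products has a state of
$S$ bits and runs for $T$ rounds.  In each round it chooses a side and
an integer query from its state, and receives the exact product with
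$A$.  From its state and the answer it then chooses a new state and
some output bits to write, each at a specified position.  These
choices are arbitrary functions, which may also depend on the round
number and on a random string that is always available.  An output bit
can be neither read nor changed.  In a program \emph{with
pre-computation} the initial state is an arbitrary function of $A$ and
the random string.  Otherwise it does not depend on $A$.

A product modulo a word-sized prime is obtained from one exact
product.  Bounds on the expected number of products are covered by
Markov's inequality.

A \emph{format of length $\ell$} assigns to each \emph{header}
$\eta\in\{0,1\}^\ell$ an injective map $E_\eta$ from a subset of $\QQ$
to $\{0,1\}^\ell$.  A \emph{valid output} for $x\in\QQ^{n\times1}$ is
any string $(\eta,E_\eta(x_1),\ldots,E_\eta(x_n))$.  Fractions in
lowest terms, numerators over a common denominator in any word-sized
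radix, truncated $p$-adic expansions, and residues modulo a list of
primes all give formats of length $\so(n)$.  The denominator, radix or
primes go in the header.

\begin{thm}
  \label{thm:main}
  For every $a\geq1$ there is a $c$ such that the following holds for
  all sufficiently large $n$.  Fix a format of length $\ell$, where
  $n\leq\ell\leq n\log^an$.  Consider a program with memory $S\geq n$
  and $T$ products, whose queries have norm at most $2^{\log^an}$.
  Suppose that for every non-singular $A\in\ZZ^{n\times n}$ with
  $\norm{A}\leq n^5$ it writes a valid output for $A^{-1}e_1$ with
  probability at least $1/2$.  Then
  \[
    (T+n)\,S\geq n^3/\log^cn ,
  \]
  even with pre-computation.  Without pre-computation,
  $TS\geq n^3/\log^cn$.
\end{thm}

\begin{proof}
  Let $d=2g$ be the largest even integer with $d\log^7d\leq n$, so that
  $g=\som(n)$.  Put $k=S+2\ell$.  For the first claim we may assume
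  $k\leq d^2/10^4$ and $T\leq n^3$, since otherwise it is immediate.

  \emph{The instances.}  Let $Z\in\ZZ^{g\times g}$ have $1$ on the
  diagonal, $-2$ on the subdiagonal and $0$ elsewhere.  For
  $W\in\{0,1\}^{g\times g}$ put
  \[
    C_W=\begin{bmatrix}Z&0\\-W&I\end{bmatrix}.
  \]
  The last $g$ entries of $C_W^{-1}e_1$ are the integers whose binary
  digits are the rows of $W$.  Run the program on the matrix $A_{C_W}$
  of Theorem~\ref{thm:hide}.  Call a run \emph{successful} if the
  conclusion of Theorem~\ref{thm:hide}(a) holds and the output is
  valid.  For each $W$ this has probability at least $1/4$.

  For each $W$, some header occurs together with success with
  probability at least $2^{-\ell-2}$.  One header $\eta$ has this
  property for all $W$ in a set $\cW_0$ of size at least
  $2^{g^2-\ell}$.  For $W\in\cW_0$, let $y(W)\in\{0,1\}^{g\ell}$ be the
  part of the output that encodes entries $g+1,\ldots,2g$ of the
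  solution under $E_\eta$.  It depends only on $W$, and determines $W$.

  \emph{Unpredictable positions.}  Some bits of $y(W)$ may be easy to
  guess.  We remove them by the density-restoring argument of
  \cite{GLMWZ16}.  Put $\theta=g/(4\ell)$.  Let $F$ be a maximal set of
  positions on which at least $2^{-\theta|F|}|\cW_0|$ of the strings
  $y(W)$ take a common value.  Let $\cW$ be the set of $W\in\cW_0$
  giving that value, and call the positions of $y(W)$ outside $F$
  \emph{free}.  We have
  $|\cW|\geq2^{g^2-\ell-g^2/4}\geq2^{g^2/2}$, so there are at least
  $g^2/2$ free positions.  By maximality, any assignment to $j$ free
  positions agrees with $y(W)$ for at most a fraction $2^{-\theta j}$
  of the $W\in\cW$.

  \emph{The stages.}  Let
  \[
    q=\left\lfloor\frac{d}{(\log^an+\log2n)\log^{18}d}\right\rfloor
     =\som(n).
  \]
  Cut the run into $m=\lceil T/q\rceil$ stages of at most $q$ rounds.
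  For a stage $i$ and a state $\sigma$, let $\cA_{i,\sigma}$ draw the
  random string, run stage $i$ from state $\sigma$, and return the bits
  that it writes.  By Lemma~\ref{lem:weight}(a) this is a
  $(d/\log^{18}d)$-algorithm.  Let $\mu_{i,\sigma}$ be the distribution
  given for it by Theorem~\ref{thm:hide}(b).

  Put $t=g^2/(2m)$.  Let $\cE_W$ be the set of partial outputs that
  assign at least $t$ free positions, and agree with $y(W)$ on every
  free position they assign.  In a successful run with header $\eta$,
  the bits written in some stage form an element of $\cE_W$.  So for
  $W\in\cW$,
  \[
    2^{-\ell-2}
    \leq\sum_{i,\sigma}\Pr[\cA_{i,\sigma}(A_{C_W})\in\cE_W]
    \leq\sum_{i,\sigma}
        \bigl(2^{3400k}\mu_{i,\sigma}(\cE_W)+2^{-k}\bigr).
  \]
  The distribution $\mu_{i,\sigma}$ does not depend on $W$, so the
  average of $\mu_{i,\sigma}(\cE_W)$ over $\cW$ is at most
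  $2^{-\theta t}$.  The sum has $m2^S\leq2^{k-\ell-3}$ terms.  Averaging
  gives $2\leq2^{3401k-\theta t}+1$, that is,
  \[
    \frac{g^3}{8\ell m}=\theta t\leq3401\,k .
  \]
  Thus $mk=\som(n^2)$.  Since $T+n\geq mq$ and $k=\so(S)$, the first
  claim follows.

  Suppose finally that there is no pre-computation.  For some fixed
  random string, the program is correct on half of the $2^{g^2}$
  matrices $\operatorname{diag}(C_W,I)$.  These have distinct
  solutions.  The output is determined by $T$ answers of $\so(n)$ bits
  each, so $T=\som(n)$.  The second claim now follows from the first.
\end{proof}

\begin{rem}
  The first bound also holds for solvers restricted to symmetric
  positive definite systems in which the matrix and the right hand
  side have norm at most $n^{11}$.  Apply such a solver to
  $A^TAx=A^Te_1$.  Each of its products costs two products with $A$,
  and the right hand side and the intermediate vector add $\so(n)$ bits
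  to the state.
\end{rem}

\section{A matching solver}
\label{sec:upper}

We now check that the bound is attained.  The algorithm is that of
\cite{EGGSV06,EGGSV07}, arranged so that the solution is never stored.
As in \cite{LNY25}, we find a common denominator first and then lift
the numerators.

Let $\norm{A},\norm{b}\leq n^a$ for a constant $a$, and let
$1\leq s\leq n$.  After padding with an identity block we may assume
$n=ms$.  Let $p\geq n^3$ be a prime not dividing $\det A$, and let
$u\in\ZZ^{n\times s}$ be a stack of $m$ copies of $I_s$.  We use the
following result of \cite[\S2]{EGGSV07}, which builds on \cite{KS91}.
There are random matrices $G_1$ and $G_2$ modulo $p$, each the product
of a diagonal and a triangular Toeplitz matrix, such that with
probability $1-O(n^2/p)$ the matrices $B=G_1AG_2$,
\[
  V=[\,u\,|\,Bu\,|\cdots|\,B^{m-1}u\,]
  \quad\text{and}\quad
  U=[\,u\,|\,B^Tu\,|\cdots|\,(B^T)^{m-1}u\,]^T
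\]
are non-singular modulo $p$.  In that case
\begin{equation}
  \label{eq:inv}
  A^{-1}\equiv G_2VH^{-1}UG_1\pmod p,
\end{equation}
where $H=UBV$ is the block-Hankel matrix with blocks $u^TB^iu$ for
$1\leq i<2m$.

These blocks take fewer than $2n$ products to compute and occupy
$O(ns)$ field elements.  Applying $U$, or applying $V$ by Horner's
rule, takes fewer than $m$ products and $O(n)$ further elements.  A
system with matrix $H$ can be solved from the stored blocks by
Wiedemann's algorithm, with $O(n)$ further elements and no products
with $A$.  So \eqref{eq:inv} solves a system modulo $p$ with fewer
than $2m$ products.

\subsubsection*{Lifting without storing the solution}

For an integer $D=\sum_jD_jp^j$ with $0\leq D_j<p$, put $r_0=0$ and
\begin{equation}
  \label{eq:lift}
  y_j=A^{-1}(r_j+D_jb)\bmod p,\qquad
  r_{j+1}=(r_j+D_jb-Ay_j)/p ,
\end{equation}
where the entries of $y_j$ lie in $[0,p)$.  The $y_j$ are the $p$-adic
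digits of $DA^{-1}b$.  By induction
$\norm{r_j}\leq\norm{b}+n\norm{A}$, and $y_j$ is not needed after
step $j$.

\begin{list}{}{\topsep=2pt\parsep=0pt\itemsep=2pt}
\item[] Input: a black box for a non-singular $A\in\ZZ^{n\times n}$,
  and $b\in\ZZ^{n\times1}$;
\item[] Output: $p$, a common denominator $D$ of $x=A^{-1}b$, and the
  digits of $Dx$;
\item[(1)] Choose a random prime $p\in[n^3,2n^3]$, choose $G_1$ and
  $G_2$, and compute the blocks of $H$;
\item[(2)] Let $\Gamma=n^{(a+1)n}$, and let $\kappa$ be least with
  $p^\kappa>2n\Gamma^2$;
\item[(3)] Choose $\lceil3\log n\rceil$ random rows
  $z\in\{0,1\}^{1\times n}$.  Run $\kappa$ steps of \eqref{eq:lift} with
  $D=1$, keeping only the numbers $zx\bmod p^\kappa$;
\item[(4)] Recover the fractions $zx$ by rational reconstruction, and
  let $D$ be the least common multiple of their denominators;
\item[(5)] Write $p$ and $D$.  Run $\kappa$ steps of \eqref{eq:lift}
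  with this $D$, writing each $y_j$.
\end{list}

\begin{thm}
  \label{thm:upper}
  Let $\norm{A},\norm{b}\leq n^a$ and $1\leq s\leq n$.  With
  probability $1-o(1)$ the above scheme writes a valid output for
  $A^{-1}b$, in a format of length $O(n\log n)$.  It uses $\so(ns)$
  bits of memory, $O(n^2/s)$ products with vectors of $O(\log n)$-bit
  entries, and polynomial time.
\end{thm}

\begin{proof}
  By Hadamard's bound, $\det A$ and the entries of $(\det A)x$ are at
  most $\Gamma$ in absolute value.  So $\kappa=O(n)$, and $p$ divides
  $\det A$ with probability $o(1)$.  Each $zx$ has numerator at most
  $n\Gamma$ and denominator at most $\Gamma$, so step (4) recovers it
  (see \cite[\S5.10]{GG99}).

  Let $D^*$ be the least common denominator of $x$.  A prime dividing
  $D^*$ fails to divide some entry of $D^*x$, and hence divides $D^*zx$
  with probability at most $1/2$.  There are $O(n\log n)$ such primes,
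  so $D=D^*$ with probability $1-o(1)$.  Then
  $\norm{Dx}\leq\Gamma<p^\kappa/2$, and the digits written in step (5)
  encode the integers $Dx_i$ uniquely.

  There are $2\kappa$ lifting steps, each with at most $2m$ products.
  Apart from $H$, we store $O(\log n)$ vectors and integers of $\so(n)$
  bits each.  Stopping each call of Wiedemann's algorithm after
  $O(\log n)$ trials adds $o(1)$ to the probability of failure.
\end{proof}

Since Theorem~\ref{thm:main} allows pre-computation, it also limits
every possible replacement for \eqref{eq:inv}.  The resulting bound is
an analogue of Yao's trade-off for inverting a permutation
\cite{Yao90}.  It does not depend on where the solution is stored.

\begin{cor}
  \label{cor:step}
  Suppose that each non-singular $A\in\ZZ^{n\times n}$ with
  $\norm{A}\leq n^5$ is assigned a prime $p\leq n^{O(1)}$ not dividing
  $\det A$, and a table of $S\geq n$ bits.  Suppose that one procedure,
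  given $p$, the table and any $r$, finds $A^{-1}r\bmod p$ with
  probability at least $1/2$.  If it uses $S$ bits of work space and
  $K$ products, with vectors whose entries have polylogarithmic length,
  then $(K+1)S=\som(n^2)$.  In particular $nK+S=\som(n^{1.5})$.
\end{cor}

\begin{proof}
  Put $p$, the table and $D=|\det A|$ in the initial state, and run
  step (5) with $b=e_1$.  Obtain each $y_j$ from $O(\log n)$
  independent trials of the procedure, checking each trial with one
  product.  This program has memory $\so(S)$ and makes $\so(n(K+1))$
  products, and Theorem~\ref{thm:main} applies.
\end{proof}

\section*{Concluding remarks}

For black box algorithms with a write-only output, the exact solution
of an integer linear system with word-sized entries takes $n^3/S$
products with $S$ bits of memory, up to polylogarithmic factors, for
$n\leq S\leq n^2$.  The blocking factor of \cite{EGGSV06} traces the
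whole optimal curve.  In this model Wiedemann's combination of few
products and little memory has no counterpart over the integers.

Several questions are not settled here.  We do not know whether sparse
integer systems can be solved exactly in $\so(n^2)$ bit operations
with quadratic memory.  Our bound says nothing against this, nor
against methods that use the entries of the matrix.  The proof relies
on the length of the output, so it gives no bound for the determinant
or for a single entry of the solution.  Finally, the upper bound uses
a radix prime to $\det A$.  The lower bound holds for binary output as
well, but we have not shown that it is attained in that format.

\end{document}
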